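\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On the Strip Criterion for Radial Correlation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A theorem stated by Memarian says that a probability measure on $\R^n$, $n\geq4$, with a continuous radial density has the correlation property for symmetric convex bodies, provided that a weighted planar measure has it for certain pairs of strips. His paper describes these pairs in two different ways. With the definition printed in the theorem, we give a proof in a few lines, which shows that the statement is vacuous: no such measure satisfies the hypothesis. With the definition used in his application to the Gaussian measure, we show that the statement is false for every $n\geq4$. The intended applications, to the Gaussian and Cauchy measures, are known to be true. We give a short proof of them from Pr\'ekopa's theorem and the maximum principle.
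\end{abstract}

\section{Introduction}

Let $\mu_n=g(|z|)\,dz$ be a probability measure on $\R^n$, where $g$ is continuous on $[0,\infty)$. Following \cite{mem}, we call it a \emph{radial probability measure}. A probability measure has the \emph{correlation property} if
\begin{equation}\label{eq:cor}
\mu_n(K_1\cap K_2)\geq\mu_n(K_1)\,\mu_n(K_2)
\end{equation}
whenever $K_1,K_2$ are convex and symmetric about the origin.

\medskip
\emph{Question}: Can the correlation property of a radial measure be established by testing strips in the plane?
\medskip

For the standard Gaussian measure, \eqref{eq:cor} was obtained by Khatri \cite{kha} and \v{S}id\'ak \cite{sid} when one set is a slab, by Pitt \cite{pitt} in the plane, and by Royen \cite{roy} in general (see also \cite{lm}). Later proofs are due to Milman \cite{mil}, through the inverse Brascamp--Lieb inequality of Nakamura and Tsuji, to Courtade \cite{cou}, through coupled F\"ollmer processes, and to Al-Ghattas and Gamarnik \cite{ag}, through a variational problem. Eskenazis, Nayar and Tkocz \cite{ent} extended Royen's theorem to Gaussian mixtures. For radial measures in the plane, Figalli, Maggi and Pratelli \cite{fmp} reduced \eqref{eq:cor} to strips.

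Memarian \cite{mem} proposed a similar reduction in higher dimensions. To $\mu_n$ he associates the finite planar measure
\[
\mu_2=|y|^{n-2}\,g\big(\sqrt{x^2+y^2}\big)\,dx\,dy .
\]
A \emph{symmetric strip} is a set $\{z\in\R^2:|z\cdot u|<h\}$ with $|u|=1$ and $h>0$. In the statement of his main theorem, the \emph{axis} of this strip is defined as the line spanned by the normal vector $u$. That theorem is the following.

\begin{theo}[{\cite[Theorem 1]{mem}}]\label{main}
Let $n\geq4$ and let $\mu_n$ be a radial probability measure on $\R^n$, with continuous density. Suppose that
\begin{equation}\label{eq:strip}
\mu_2(\R^2)\,\mu_2(S_1\cap S_2)\geq\mu_2(S_1)\,\mu_2(S_2)
\end{equation}
for all symmetric strips $S_1,S_2$ of which at least one has the $x$-axis as its axis. Then $\mu_n$ has the correlation property.
\end{theo}

The hypothesis of Theorem \ref{main} is the first of these two conditions:
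\begin{itemize}
\item[(V)] \eqref{eq:strip} holds for every vertical strip $S_1=\{|x|<h\}$ and every symmetric strip $S_2$;
\item[(H)] \eqref{eq:strip} holds for every horizontal strip $S_1=\{|y|<h\}$ and every symmetric strip $S_2$.
\end{itemize}
However, it is (H) that is checked for the Gaussian measure in \cite[Section 7]{mem}. The coordinates are exchanged there, and the computation uses the weight $|x|^{n-2}$ together with the strip $\{|x|<a\}$. In that section, therefore, ``axis'' means the central line of the strip. We settle both readings.

The only earlier argument for Theorem \ref{main} that we know is the one in \cite{mem}, which uses spherical localisation and several symmetrisations over more than twenty pages. Our proof takes one paragraph. It shows that (V) never holds, so the theorem as printed is true but vacuous, and it does not imply the Gaussian correlation inequality. The version with (H), which was evidently the intended one, is not proved here, because it is false.

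\begin{theo}\label{counter}
Let $n\geq4$, and let $\gamma_\sigma$ be the centred Gaussian measure on $\R^n$ with covariance $\sigma^2I$. For all sufficiently small $\eps>0$, depending on $n$,
\begin{equation}\label{eq:example}
\mu_n=(1+\eps)\,\gamma_1-4\eps\,\gamma_3+3\eps\,\gamma_9
\end{equation}
is a radial probability measure with a smooth positive density which satisfies {\rm(H)} and does not have the correlation property.
\end{theo}

The criterion was meant to be applied to the Gaussian and Cauchy measures. Both are covered by the next theorem, of which we give a short direct proof.

\begin{theo}[{\cite{roy,ent}}]\label{gauss}
For every $n\geq1$ and every probability measure $\nu$ on $(0,\infty)$, the measure $\int\gamma_\sigma\,d\nu(\sigma)$ on $\R^n$ has the correlation property.
\end{theo}

Apart from calculus and linear algebra, that proof uses only Pr\'ekopa's theorem. It needs no multivariate gamma distributions, central limit theorem, existence of extremal functions or stochastic calculus.

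Section 2 records the ideas we borrow and Section 3 outlines the arguments. Section 4 contains two planar lemmas. Theorems \ref{main} and \ref{counter} are proved in Section 5, and Theorem \ref{gauss} in Section 6. Section 7 gives a special case of \eqref{eq:cor} that does follow from (H).

\section{Acknowledgement of Earlier Ideas}

The work closest to Section 6 is that of Courtade \cite{cou}. The trace inequality \eqref{eq:sub} appears, with the same proof, inside his Lemma 13, and the conclusion of our Lemma \ref{compare} is a form of his tilted correlation inequality \cite[Corollary 2]{cou}. Our contribution there is to replace the stochastic construction by a pointwise comparison. The function $\Phi_V$ of that section is known in physics as the effective potential, and \eqref{eq:flow} is a finite-dimensional form of Wetterich's equation \cite{wet}. A maximum principle for the related Polchinski equation is used in \cite{abbd} to prove a different correlation inequality. In Section 7, the idea of replacing a planar convex set by a strip comes from \cite{fmp}.

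\section{Idea of the Proofs}

Theorem \ref{main} is a matter of scaling. Two crossing strips of width $\delta$ meet only near the origin, where the weight $|y|^{n-2}$ vanishes. If neither is horizontal, each has measure of order $\delta$ at least, while their intersection has measure $O(\delta^n)$.

Scaling also suggests the example in Theorem \ref{counter}. For a combination $\sum w_i\gamma_{\sigma_i}$, the measure of a thin neighbourhood of a subspace of codimension $j$ is governed by $M_j=\sum w_i\sigma_i^{-j}$. The correlation property forces $M_4\geq M_2^2$. On the other hand, the perpendicular strips in (H) correspond to a cylinder and a slab in $\R^n$, so one of the two sets always has codimension one. The weights in \eqref{eq:example} exploit this difference. For oblique strips the Gaussian inequality is strict, and the surplus absorbs the perturbation.

For Theorem \ref{gauss} we run the heat flow from $e^{-V}$, with $V$ convex, and take a Legendre-type transform of the logarithm. The result solves a parabolic equation whose right-hand side is monotone and subadditive in the Hessian. By the maximum principle the transform is subadditive in $V$. At the origin, this is the correlation inequality.

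The three proofs are independent. Only Theorem \ref{counter} needs the next section.

\section{Strips under an Anisotropic Gaussian Measure}

Fix $n\geq4$ and put $m=n-2$. Let $\varphi$ be the standard normal density on $\R$.

\begin{de}
Let $(X,Y)$ have density proportional to $|y|^me^{-(x^2+y^2)/2}$, and let $P_\sigma$ be the law of $\sigma(X,Y)$. Write $P=P_1$. For a symmetric strip $E$ define the nonnegative numbers
\[
d_1(E)=P_1(E)-P_3(E),\qquad d_2(E)=P_3(E)-P_9(E).
\]
\end{de}

Throughout this section $h,\beta>0$, $\tau\geq0$, and
\begin{gather*}
A=\{|y|<h\},\qquad S=\{|x-\tau y|<\beta\},\\
c(\sigma)=P_\sigma(A\cap S)-P_\sigma(A)P_\sigma(S).
\end{gather*}

\begin{lem}\label{laplace}
There is a nonnegative measure $\omega$ on $[0,\infty)$, not depending on $\sigma$, such that
\[
c(\sigma)=\int\sigma^{-(2n+1)}e^{-s/\sigma^2}\,d\omega(s)\qquad\text{for all }\sigma>0 .
\]
\end{lem}

\begin{proof}
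Under $P_\sigma$, the conditional probability of $S$ given $y$ is the even function
$k_\sigma(y)=\int_{(\tau y-\beta)/\sigma}^{(\tau y+\beta)/\sigma}\varphi$. For $t\geq0$,
\begin{equation}\label{eq:k}
-k_\sigma'(t)=\frac{\tau}{\sqrt{2\pi}\,\sigma^3}\int_{(\tau t-\beta)^2/2}^{(\tau t+\beta)^2/2}e^{-v/\sigma^2}\,dv\geq0 .
\end{equation}
The density of $|y|$ under $P_\sigma$ is $C\sigma^{-(n-1)}y^me^{-y^2/(2\sigma^2)}$, with $C$ depending only on $n$. Since $c(\sigma)=P_\sigma(A\cap S)P_\sigma(A^c)-P_\sigma(A)P_\sigma(A^c\cap S)$, we get
\[
c(\sigma)=\frac{C^2}{\sigma^{2n-2}}\int_0^h\!\int_h^\infty (y_1y_2)^m\,e^{-(y_1^2+y_2^2)/(2\sigma^2)}\int_{y_1}^{y_2}\big(-k_\sigma'(t)\big)\,dt\,dy_2\,dy_1 .
\]
Insert \eqref{eq:k} and push the integral forward under $s=v+(y_1^2+y_2^2)/2$.
\end{proof}

\begin{lem}\label{three}
Let $\kappa=\frac12\Pr(|Y|>10n)$, a positive number depending only on $n$. At least one of the following inequalities holds:
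\[
d_1(A)\leq3d_2(A),\qquad d_1(S)\leq3d_2(S),\qquad c(1)\geq\kappa\,P(A)P(S).
\]
\end{lem}

\begin{proof}
If a random variable $W\geq0$ has a density $f$ which is nonincreasing on $[b/9,\infty)$, then
\begin{equation}\label{eq:shell}
\Pr(b/3\leq W<b)=3\int_{b/9}^{b/3}f(3t)\,dt\leq3\Pr(b/9\leq W<b/3).
\end{equation}

\emph{Case 1: one of the two strips, call it $E$, contains the open disc of radius $9\sqrt n$ about the origin.} The length $W$ of $(X,Y)$ is independent of its direction. Its density is proportional to $r^{n-1}e^{-r^2/2}$, which decreases on $[\sqrt n,\infty)$. Almost every ray from the origin leaves $E$ at a finite distance $b\geq9\sqrt n$. Averaging \eqref{eq:shell} over the rays gives $d_1(E)\leq3d_2(E)$.

\emph{Case 2: $m\tau^2\leq1$.} The density of $W=|X-\tau Y|$ is proportional to $e^{-t^2/2}J(t)$, where
\[
J(t)=\int_0^\infty y^me^{-(1+\tau^2)y^2/2}\cosh(\tau ty)\,dy .
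\]
Differentiate, integrate by parts in $y$, and use $\sinh a\leq a\cosh a$ for $a\geq0$. For $t\geq0$ this gives
\begin{align*}
J'(t)&=\frac{\tau}{1+\tau^2}\int_0^\infty e^{-(1+\tau^2)y^2/2}\Big(my^{m-1}\sinh(\tau ty)+\tau t\,y^m\cosh(\tau ty)\Big)dy\\
&\leq\frac{(m+1)\tau^2}{1+\tau^2}\,tJ(t)\leq tJ(t).
\end{align*}
So the density of $W$ is nonincreasing on $[0,\infty)$, and \eqref{eq:shell} with $b=\beta$ gives $d_1(S)\leq3d_2(S)$.

\emph{Case 3: neither of the above.} Now $h<9\sqrt n$, $\beta<9\sqrt n\sqrt{1+\tau^2}$ and $\tau^{-2}<n-2$. Hence $h<9n$, $\beta<9n\tau$ and $n^2\tau^2>4$. By \eqref{eq:k}, $k=k_1$ is nonincreasing on $[0,\infty)$. The next integral runs over positive $x$ only, so
\[
k(10n)=\int_{9n\tau-\beta}^{9n\tau+\beta}\varphi(x+n\tau)\,dx\leq e^{-n^2\tau^2/2}\,k(9n)\leq\tfrac12k(h).
\]
Let $\alpha=P(S\mid A)$, so that $\alpha\geq k(h)$. Then $k$ has mean $\alpha$ on $A$, is at most $\alpha$ outside $A$, and is at most $\alpha/2$ where $|y|>10n$. Thus $P(S)\leq(1-\kappa)\alpha$, and
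\[
c(1)=P(A)\big(\alpha-P(S)\big)\geq\kappa\,P(A)\,\alpha\geq\kappa\,P(A)P(S).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{counter}}

\subsection{The Criterion as Printed}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S_1=\{|x|<\delta\}$, whose axis is the $x$-axis, and $S_2=\{|x-y|<\delta\}$. Their intersection lies in $\{|x|<\delta,\ |y|<2\delta\}$ and $g$ is bounded near $0$, so $\mu_2(S_1\cap S_2)=O(\delta^n)$ as $\delta\to0$. Choose $r_0>0$ with $g(r_0)>0$. The density of $\mu_2$ is continuous and positive at the points $(0,r_0)$ and $(r_0,r_0)/\sqrt2$, which lie on the central lines of $S_1$ and $S_2$ respectively. Hence $\mu_2(S_1)\mu_2(S_2)\geq c_0\delta^2$ for some $c_0>0$ and all small $\delta$. Finally, $\mu_2(\R^2)\leq2\pi\int_0^\infty r^{n-1}g(r)\,dr<\infty$. As $n>2$, inequality \eqref{eq:strip} fails for small $\delta$. No radial probability measure satisfies the hypothesis, and the implication holds.
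\end{proof}

\subsection{The Criterion as Applied}

\begin{proof}[Proof of Theorem \ref{counter}]
Put $(\sigma_0,\sigma_1,\sigma_2)=(1,3,9)$ and $(w_0,w_1,w_2)=(1+\eps,-4\eps,3\eps)$. The weights add up to $1$.

\emph{Choice of $\eps$.} For fixed $N$, the function
\[
e^{s}\big(e^{-s}-4\cdot3^{-N}e^{-s/9}+3\cdot9^{-N}e^{-s/81}\big)
\]
is continuous on $[0,\infty)$ and positive for large $s$, so it is bounded below. Therefore, for all small $\eps>0$,
\begin{equation}\label{eq:pos}
\sum_iw_i\,\sigma_i^{-N}e^{-s/\sigma_i^2}\geq\tfrac12e^{-s}\qquad\text{for }s\geq0,\ N\in\{n,2n+1\}.
\end{equation}
We also require $\eps\leq\kappa/4$, which implies $\eps\leq1/8$. With $N=n$ and $s=|z|^2/2$, inequality \eqref{eq:pos} shows that the smooth radial density of $\mu_n$ is positive.

\emph{Condition {\rm(H)} holds.} The measure $|y|^{n-2}dx\,dy$ is homogeneous of degree $n$, so the normalisation of $\mu_2$ is the probability measure $Q=\sum w_iP_{\sigma_i}$. Two horizontal strips are nested and satisfy \eqref{eq:strip} trivially. Up to the reflection $x\mapsto-x$, every other pair in (H) is a pair $A,S$ as in Section 4. By the definition of $c$,
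\[
Q(A\cap S)-Q(A)Q(S)=\sum_iw_i\,c(\sigma_i)+B,
\]
where $B=\sum_iw_iP_{\sigma_i}(A)P_{\sigma_i}(S)-Q(A)Q(S)$. Lemma \ref{laplace} and \eqref{eq:pos} with $N=2n+1$ give
\[
\sum_iw_i\,c(\sigma_i)\geq\tfrac12c(1)\geq0 .
\]
Substituting $P_3=P_1-d_1$ and $P_9=P_1-d_1-d_2$ in $B$ gives
\[
B=\eps(1+\eps)\Big(3d_1(A)d_2(S)+3d_2(A)d_1(S)-d_1(A)d_1(S)\Big)+3\eps(1-3\eps)\,d_2(A)d_2(S).
\]
Under either of the first two alternatives of Lemma \ref{three}, $B\geq0$. Under the third,
\[
B\geq-2\eps\,d_1(A)d_1(S)\geq-\tfrac{\kappa}{2}P(A)P(S)\geq-\tfrac12c(1).
\]
In all cases $Q(A\cap S)\geq Q(A)Q(S)$, which is (H).

\emph{The correlation property fails.} Since $n\geq4$, we may take
\[
K_1=\{z:|z_1|\leq\delta,\ |z_2|\leq\delta\},\qquad K_2=\{z:|z_3|\leq\delta,\ |z_4|\leq\delta\}.
\]
Under $\gamma_\sigma$ the four constraints are independent, and each has probability asymptotic to $2\delta/(\sigma\sqrt{2\pi})$ as $\delta\to0$. With $M_j=\sum w_i\sigma_i^{-j}$, it follows that
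\[
\lim_{\delta\to0}\frac{\mu_n(K_1\cap K_2)}{\mu_n(K_1)\mu_n(K_2)}=\frac{M_4}{M_2^2}
=\frac{1+\eps\big(1-\frac4{81}+\frac3{6561}\big)}{\big(1+\frac{16}{27}\eps\big)^2}<\frac{1+\eps}{1+\frac{32}{27}\eps}<1 .
\]
So \eqref{eq:cor} fails for small $\delta$. It still fails after both sets are intersected with a sufficiently large closed ball about the origin, so they can be taken compact.
\end{proof}

\section{A Proof of the Gaussian Correlation Inequality}

We use Pr\'ekopa's theorem \cite{pre}: \emph{if $f$ is a log-concave function on $\R^n\times\R^n$, then $x\mapsto\int f(x,z)\,dz$ is log-concave.} Let $G$ be a standard Gaussian vector in $\R^n$, where now $n\geq1$.

\begin{de}
For a convex Lipschitz function $V:\R^n\to\R$ and $t>0$, set
\[
u(t,x)=-\log\E\,e^{-V(x+\sqrt t\,G)},\qquad
\Phi_V(t,a)=\sup_{x\in\R^n}\Big(u(t,x)-\frac{|x-a|^2}{2t}\Big),
\]
and let $\Phi_V(0,a)=V(a)$. For a positive semidefinite matrix $H$, set
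\[
F_t(H)=\tfrac12\tr\big(H(I+tH)^{-1}\big)=\tfrac1{2t}\tr\big(I-(I+tH)^{-1}\big).
\]
\end{de}

Matrix inversion reverses the order of positive definite matrices. Hence $F_t$ is nondecreasing, and
\begin{equation}\label{eq:sub}
F_t(H_1+H_2)=\tfrac12\sum_{i=1}^2\tr\big(H_i(I+tH_1+tH_2)^{-1}\big)\leq F_t(H_1)+F_t(H_2).
\end{equation}

\begin{lem}\label{flow}
The function $\Phi_V-V$ is bounded and continuous on $[0,1]\times\R^n$. For $t>0$, the function $\Phi_V$ is smooth, is convex in $a$, and satisfies
\begin{equation}\label{eq:flow}
\partial_t\Phi_V=F_t(\nabla^2\Phi_V).
\end{equation}
If $V$ is even, then $\Phi_V(1,0)=-\log\E\,e^{-V(G)}$.
\end{lem}

\begin{proof}
Let $V$ be $\lambda$-Lipschitz. Then $u(t,\cdot)$ is $\lambda$-Lipschitz as well, and
\[
|u(t,a)-V(a)|\leq\log\E\,e^{\lambda\sqrt t\,|G|},\qquad 0\leq\Phi_V(t,a)-u(t,a)\leq\lambda^2t/2 .
\]
This gives boundedness, and continuity at $t=0$. By Pr\'ekopa's theorem $u(t,\cdot)$ is convex. So $\Phi_V(t,a)=\sup_z\big(u(t,a+z)-|z|^2/(2t)\big)$ is convex in $a$.

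For $t>0$ the function $e^{-u}$ is a smooth positive solution of the heat equation, and $\partial_tu=\frac12\Delta u-\frac12|\nabla u|^2$. Moreover,
\[
\frac{|x|^2}{2t}-u(t,x)=\log\int e^{x\cdot z/t}\,e^{-V(z)-|z|^2/(2t)}\,\frac{dz}{(2\pi t)^{n/2}} .
\]
The Hessian of the right-hand side is $t^{-2}$ times the covariance matrix of a probability density, so it is positive definite. The function of $x$ in the definition of $\Phi_V$ therefore has a negative definite Hessian. It tends to $-\infty$ at infinity, so it has a unique maximiser $x=x(t,a)$. This point satisfies $x=a+t\nabla u(t,x)$, and it is smooth in $(t,a)$ by the implicit function theorem. Differentiating the maximal value gives
\[
\nabla\Phi_V(t,a)=\frac{x-a}{t}=\nabla u(t,x),\qquad
\partial_t\Phi_V(t,a)=\partial_tu(t,x)+\frac{|x-a|^2}{2t^2}=\tfrac12\Delta u(t,x).
\]
The first identity says that $\nabla\Phi_V(t,a)=\nabla u\big(t,a+t\nabla\Phi_V(t,a)\big)$. Differentiate it in $a$ and write $H=\nabla^2\Phi_V(t,a)\succeq0$. We get $H=\nabla^2u(t,x)\,(I+tH)$. Thus $\frac12\Delta u(t,x)=F_t(H)$, which is \eqref{eq:flow}.

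If $V$ is even then so is $u(1,\cdot)$, and uniqueness forces $x(1,0)=0$. This gives the last assertion.
\end{proof}

\begin{lem}\label{compare}
If $V_1,V_2$ are convex and Lipschitz, then $\Phi_{V_1+V_2}\leq\Phi_{V_1}+\Phi_{V_2}$ on $[0,1]\times\R^n$.
\end{lem}

\begin{proof}
Fix $\eta>0$ and let
\[
D=\Phi_{V_1+V_2}-\Phi_{V_1}-\Phi_{V_2}-\eta\big(nt+\tfrac12|a|^2\big).
\]
By Lemma \ref{flow}, $D$ is continuous on $[0,1]\times\R^n$, is nonpositive at $t=0$, and tends to $-\infty$ as $|a|\to\infty$, uniformly in $t$. If $D$ is positive somewhere, it attains its maximum at a point with $0<t\leq1$. There $\partial_tD\geq0$ and $\nabla^2D\preceq0$. Let $H,H_1,H_2$ be the Hessians of $\Phi_{V_1+V_2},\Phi_{V_1},\Phi_{V_2}$ at that point. They are positive semidefinite and $H\preceq H_1+H_2+\eta I$. By \eqref{eq:flow}, the monotonicity of $F_t$ and \eqref{eq:sub},
\[
0\leq\partial_tD=F_t(H)-F_t(H_1)-F_t(H_2)-\eta n\leq F_t(\eta I)-\eta n\leq-\tfrac12\eta n ,
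\]
a contradiction. So $D\leq0$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
The boundary of a convex set is a null set, so we may take $K_1,K_2$ closed and nonempty. For $\lambda>0$ the functions $V_i=\lambda\operatorname{dist}(\cdot,K_i)$ are even, convex and Lipschitz. At $(t,a)=(1,0)$, Lemma \ref{compare} reads
\[
\E\,e^{-V_1(G)-V_2(G)}\geq\E\,e^{-V_1(G)}\;\E\,e^{-V_2(G)} .
\]
Letting $\lambda\to\infty$ proves \eqref{eq:cor} for $\gamma_1$, and by scaling for every $\gamma_\sigma$.

We pass to mixtures as in \cite{ent}. Both functions $\sigma\mapsto\gamma_\sigma(K_i)=\gamma_1(K_i/\sigma)$ are nonincreasing, so Chebyshev's integral inequality gives
\[
\int\gamma_\sigma(K_1\cap K_2)\,d\nu\geq\int\gamma_\sigma(K_1)\gamma_\sigma(K_2)\,d\nu\geq\int\gamma_\sigma(K_1)\,d\nu\int\gamma_\sigma(K_2)\,d\nu .\qedhere
\]
\end{proof}

\emph{Remark}: The Cauchy measure, with density proportional to $(1+|z|^2)^{-(n+1)/2}$, is the law of $G/|\xi|$ for an independent standard normal variable $\xi$. Theorem \ref{gauss} therefore applies to it.

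\section{Epilogue}

\subsection{A Consequence of the Horizontal Condition}

Condition (H) does yield \eqref{eq:cor} when one of the sets is a round cylinder about a line.

\begin{prop}
Let $n\geq4$ and let $\mu_n$ be a radial probability measure satisfying {\rm(H)}. Let $Z=\{z_2^2+\dots+z_n^2<h^2\}$ with $h>0$. Then $\mu_n(K\cap Z)\geq\mu_n(K)\mu_n(Z)$ for every symmetric convex set $K$.
\end{prop}

\begin{proof}
We may assume that $K$ is open, bounded and nonempty. Let $Q$ be the normalisation of $\mu_2$. For a unit vector $\theta\perp e_1$ and a Borel set $E\subset\R^n$, put $E_\theta=\{(x,y):xe_1+y\theta\in E\}$. In cylindrical coordinates, $\mu_n(E)$ is the average of $Q(E_\theta)$ over $\theta$. Since $Z_\theta=A=\{|y|<h\}$ for every $\theta$, it suffices to prove $Q(L\cap A)\geq Q(L)Q(A)$ for $L=K_\theta$. This is equivalent to
\begin{equation}\label{eq:cyl}
Q(L\cap A)\,Q(A^c)\geq Q(L\setminus A)\,Q(A).
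\end{equation}
It is trivial if $L\subset A$. Otherwise $L$ meets the line $y=h$ in a nonempty bounded open interval $T$, and meets the line $y=-h$ in $-T$. Let $S$ be the symmetric strip with the same two traces. By convexity, $S\cap A\subset L\cap A$.

We also have $L\setminus A\subset S\setminus A$. If not, by symmetry some point of $L\setminus S$ has $y\geq h$. Join it to the endpoint of $-T$ on the same side of $S$. The segment meets the line $y=h$ at a point of $L\setminus S$, contrary to the choice of $S$.

By (H), inequality \eqref{eq:cyl} holds with $S$ in place of $L$. The two inclusions transfer it to $L$.
\end{proof}

\subsection{The Conjectured Equivalence}

It is conjectured in \cite[Section 8.2]{mem} that the strip condition is equivalent to the correlation property. For every $n\geq4$ this fails under both readings. The Gaussian measure has the correlation property and violates (V). The measure \eqref{eq:example}, for small $\eps$, satisfies (H) and lacks the correlation property. We have not determined whether the correlation property implies (H).

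\end{document}
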